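# On the limits of the Lindeberg–Feller condition for weighted sums of periodograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giraitis and Koul proved that weighted sums of periodograms of a linear process with i.i.d. innovations are asymptotically normal under a Lindeberg–Feller condition on the weights. We determine how far this extends to stationary ergodic martingale difference innovations with a finite fourth moment. We keep their conditions on the transfer function, and remove from the sum a multiple of the sample variance of the innovations, which is absent when the weights add up to zero. Normality holds for all Lindeberg–Feller weights if and only if the sample autocovariances of the squared innovations are consistent in mean, uniformly in the lag. Mixing suffices, but weak mixing does not. Independence of any four innovations suffices, but independence of any three does not, even with Gaussian marginals. When the squared innovations have a spectral density, the weights that always give normality are characterized by a second negligibility condition, in the lag domain. We also improve the mean square bound on the Bartlett approximation from $\log^4 n$ to $\log^2 n$ for bounded weights, and show that this order is attained for every non-zero memory parameter in $(-1/2,1/2)$.

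**Keywords:** Bartlett approximation; Lindeberg–Feller condition; martingale difference; mixed normal law; quadratic forms

## 1. Introduction

Let $X_t=\sum_{k\ge0}a_k\zeta_{t-k}$, $t\in\mathbb Z$, be a linear process with spectral density $f$ and periodogram $I_X(u)=(2\pi n)^{-1}|\sum_{t=1}^ne^{itu}X_t|^2$. Put $u_j=2\pi j/n$ and $\nu=[n/2]-1$. For real weights $b_{n,j}$, not all zero, consider

$$S_{n,X}:=\sum_{j=1}^{\nu}b_{n,j}\frac{I_X(u_j)}{f(u_j)},\qquad b_n:=\max_j|b_{n,j}|,\qquad B_n^2:=\sum_{j=1}^\nu b_{n,j}^2 .$$

For i.i.d. innovations $\zeta_t$, Giraitis and Koul [5, Theorem 2.1] proved the central limit theorem (CLT) for $S_{n,X}$ under one condition on the weights,

$$b_n/B_n\to0. \tag{1.1}$$

Their proof compares $S_{n,X}$ with $S_{n,\zeta}:=2\pi\sum_jb_{n,j}I_\zeta(u_j)$. They show that the error $R_n:=S_{n,X}-S_{n,\zeta}$ of this Bartlett approximation satisfies $ER_n^2\le Cb_n^2\log^4n$, and that $ER_n^2=o(B_n^2)$ under (1.1). In their Remark 3.2 they raise the extension to martingale differences with non-constant conditional moments, and expect it to hold for a wide class. This paper identifies that class and finds the exact order of the approximation error.

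Earlier work on dependent innovations gives sufficient conditions. Robinson [15] treats the weights of the local Whittle estimator under constant conditional moments, and Robinson and Henry [16] allow ARCH-type heteroskedasticity. Wu and Shao [17] and Liu and Wu [11] study quadratic forms and spectral estimates for causal functions of i.i.d. variables. The closest work is that of Giraitis, Taniguchi and Taqqu [6], who give sufficient conditions for the CLT for quadratic forms in martingale differences with an asymptotically vanishing diagonal. For linear forms with negligible weights, Peligrad and Utev [13] prove the CLT for pairwise mixing martingale differences. We know of no earlier necessary and sufficient condition on the innovations for sums of periodograms.

The diagonal of the quadratic form $S_{n,\zeta}$ is a multiple of $\sum_t\zeta_t^2$, and the martingale property says nothing about the fluctuations of this sum. We therefore remove it and study

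$$T_n:=S_{n,X}-\Big(\frac1n\sum_{t=1}^n\eta_t\Big)\sum_{j=1}^\nu b_{n,j},\qquad \eta_t:=\zeta_t^2 .$$

If the weights add up to zero, then $T_n=S_{n,X}$. We say that *the CLT holds* if every subsequential limit law of $T_n/B_n$ is centered normal, possibly degenerate. Under (1.1) and the assumptions below, if $\operatorname{Var}(T_n)/B_n^2$ stays away from zero, this is equivalent to $(T_n-ET_n)/\operatorname{Var}(T_n)^{1/2}\to_D\mathcal N(0,1)$; see Theorem 3.2.

**Assumptions.** The following conditions are in force throughout.

(A) The function $A(u):=\sum_{k\ge0}a_ke^{iku}$ is differentiable off $2\pi\mathbb Z$ and, for some $|d|<1/2$,

$$C^{-1}|u|^{-d}\le|A(u)|\le C|u|^{-d},\qquad |A'(u)|\le C|u|^{-1-d},\qquad 0<|u|\le\pi .$$

(N) The sequence $\{\zeta_t\}$ is stationary and ergodic, $E[\zeta_t|\mathcal F_{t-1}]=0$ with $\mathcal F_t:=\sigma(\zeta_s,s\le t)$, $E\zeta_0^2=1$ and $\mu_4:=E\zeta_0^4<\infty$.

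Here $f=|A|^2/(2\pi)$, and (A) is what conditions (1.3) and (1.4) of [5] require. We call a sequence satisfying (N) a *noise*.

Section 2 shows that $ER_n^2\le Cb_n^2\log^2(eB_n/b_n)$ for every noise, and that this order is attained for each $d\ne0$. Section 3 shows that a noise gives the CLT for all weights satisfying (1.1) if and only if

$$\max_{1\le h\le n}E\Big|\frac1n\sum_{t=1}^n\big(\eta_t\eta_{t+h}-E\eta_0\eta_h\big)\Big|\to0. \tag{1.2}$$

Section 4 fixes the weights instead. Define

$$c_n(h):=\frac{2}{\sqrt n\,B_n}\sum_{j=1}^\nu b_{n,j}\cos(hu_j).$$

Weights satisfying (1.1) give the CLT for every noise whose squares have a spectral density if and only if

$$\lim_{K\to\infty}\limsup_{n\to\infty}\max_{K\le h\le n/2}|c_n(h)|=0. \tag{1.3}$$

Whenever (1.3) fails, the CLT fails for a noise in which any three variables are i.i.d. $\mathcal N(0,1)$. This happens already for $b_{n,j}=(-1)^j$.

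Counterexamples under limited independence are well known for partial sums; see Janson [10] and Bradley and Pruss [2]. Björklund [1] gives a zero-entropy counterexample to the CLT for Fourier transforms of random measures at a fixed frequency. Our examples are ergodic martingale differences, so their partial sums do satisfy the CLT.

In the sequel, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, $\|\cdot\|$ is the Euclidean norm of a sequence or matrix, and $\|\cdot\|_{\rm sp}$ is the spectral norm. Positive constants $c,C$ do not depend on $n$ or on the weights. The letter $Z$ denotes an $\mathcal N(0,1)$ variable independent of everything else.

## 2. Precision of the Bartlett approximation

**Theorem 2.1.** *Suppose (A) and (N) hold.*

*(i) For all weights,*

$$\|R_n\|_2\le Cb_n\log(eB_n/b_n). \tag{2.1}$$

*In particular, $ER_n^2\le Cb_n^2\log^2n$, and $\|R_n\|_2=o(B_n)$ under (1.1).*

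*(ii) Let $A(u)=(1-e^{iu})^{-d}$ with $0<|d|<1/2$. There are $c>0$ and $m_0$ such that, for all $m_0\le m\le n$, some weights $b_{n,j}\in\{0,1\}$ with $B_n^2\le m$ satisfy $ER_n\ge c\log m$.*

**Proof.** (i) We use Lemmas 2.1 and 2.2 below. For $x,y\in\ell^2(\mathbb Z)$, let $\hat x(u):=\sum_tx(t)e^{-itu}$, and let $x\otimes y$ be the matrix with entries $x(t)\overline{y(s)}$. For a matrix $H$, put

$$[H]:=\|H\|+\sum_t|H(t,t)|,\qquad\text{so that}\quad [x\otimes y]\le2\|x\|\,\|y\| .$$

The sequences $e_j(t):=n^{-1/2}e^{itu_j}1\{1\le t\le n\}$ are orthonormal, and

$$\hat e_j(u)=\frac{e^{iu_j}(1-e^{-inu})}{\sqrt n\,(e^{iu}-e^{iu_j})}. \tag{2.2}$$

Let $A_j:=A(u_j)$, and define $r_j$ by $\hat r_j=(A/A_j-1)\hat e_j$. Then

$$2\pi I_\zeta(u_j)=\Big|\sum_te_j(t)\zeta_t\Big|^2,\qquad \frac{I_X(u_j)}{f(u_j)}=\Big|\sum_t(e_j+r_j)(t)\zeta_t\Big|^2 .$$

Thus $R_n$ is the quadratic form in $\{\zeta_t\}$ with matrix

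$$H=\sum_jb_{n,j}\,(r_j\otimes e_j+e_j\otimes r_j+r_j\otimes r_j).$$

Split the indices into blocks $J=\{j\le\nu:N\le j<1.1N\}$, where $N=1.1^k$, $k\ge0$. A block has at most $2N$ elements. By Lemma 2.2 and the Cauchy–Schwarz inequality, its contribution to $[H]$ is at most

$$C\Big(\frac1N\sum_{j\in J}b_{n,j}^2\Big)^{1/2}+\frac CN\sum_{j\in J}|b_{n,j}|\le C\min(b_n,\,1.1^{-k/2}B_n).$$

Summing over $k$ and applying Lemma 2.1 gives (2.1).

(ii) The limit of $EI_X(u_j)/f(u_j)$ for fixed $j$ was found by Hurvich and Beltrao [9]. We need this ratio when $j\to\infty$ and $v:=u_j\to0$. Writing $EI_X(v)$ as a Fejér mean of $f$ and rescaling, we get

$$j\Big(\frac{EI_X(v)}{f(v)}-1\Big)=\frac1{\pi^2}\int_0^\infty\sin^2(\pi jy)\,\psi_v(y)\,dy, \tag{2.3}$$

where

$$\psi_v(y):=\frac{f(v+vy)+f(v-vy)-2f(v)}{f(v)}\,\frac{(v/2)^2}{\sin^2(vy/2)}\,1\{y<\pi/v\}.$$

Let $v\le\pi/2$. Since $|f''(u)|\le Cu^{-2-2d}$ on $(0,\pi]$, we have $|\psi_v(y)|\le C$ for $y\le1/2$. For $y>1/2$, we have $|\psi_v(y)|\le Cy^{-2}\{1+(1+y)^{-2d}+|1-y|^{-2d}\}$. By dominated convergence, as $v\to0$,

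$$\psi_v(y)\to\psi(y):=y^{-2}\{(1+y)^{-2d}+|1-y|^{-2d}-2\}\quad\text{in }L^1(0,\infty).$$

By the Riemann–Lebesgue lemma, (2.3) tends to $(2\pi^2)^{-1}\int_0^\infty\psi$. The substitution $x\mapsto1/x$ preserves $(x-1)^{-2}dx$, so

$$\int_0^\infty\psi={\rm p.v.}\!\int_{\mathbb R}\frac{|x|^{-2d}-1}{(x-1)^2}\,dx=\frac12\int_{\mathbb R}\frac{(|x|^{d}-|x|^{-d})^2}{(x-1)^2}\,dx>0 .$$

Hence there are $j_0$ and $\varepsilon\in(0,1/4)$ such that $EI_X(u_j)/f(u_j)-1\ge c/j$ for $j_0\le j\le\varepsilon n$. Since $2\pi EI_\zeta(u_j)=1$, the weights $b_{n,j}=1\{j_0\le j\le\varepsilon m\}$ prove (ii). ∎

The first lemma explains the choice of the norm $[H]$. The diagonal is measured in $\ell^1$ because no decay of the covariances of $\{\eta_t\}$ is assumed.

**Lemma 2.1.** *Let $\{\xi_t\}$ be martingale differences with $\|\xi_t\|_4\le\mu$. For $x\in\ell^2(\mathbb Z)$ and every matrix $H$ of finite rank on $\ell^2(\mathbb Z)$,*

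$$\Big\|\sum_tx(t)\xi_t\Big\|_4\le C\mu\|x\|,\qquad\Big\|\sum_{t,s}H(t,s)\xi_t\xi_s\Big\|_2\le C\mu^2[H].$$

**Proof.** The first bound follows from the inequalities of Burkholder [8, Theorem 2.10] and Minkowski. By truncation, it reduces the second bound to finitely supported $H$. The diagonal terms contribute at most $\mu^2\sum_t|H(t,t)|$. The variables $\xi_t\sum_{s<t}H(t,s)\xi_s$ are orthogonal, and by the first bound their second moments are at most $C\mu^4\sum_s|H(t,s)|^2$. The terms with $s>t$ are treated in the same way. ∎

**Lemma 2.2.** *Suppose (A) holds. Let $N\ge1$, let $J=\{j\le\nu:N\le j<1.1N\}$ be non-empty, and put $\beta^2:=N^{-1}\sum_{j\in J}b_{n,j}^2$. Then*

$$\max_{j\in J}\|r_j\|^2\le C/N,\qquad\Big[\sum_{j\in J}b_{n,j}\,r_j\otimes e_j\Big]\le C\beta .$$

**Proof.** Put $v:=2\pi N/n$. For $j\in J$ we have $|u_j-v|\le v/10$ and $|A_j|\ge cv^{-d}$. Let dist be the distance on $\mathbb R/2\pi\mathbb Z$. Let $\varphi(u)$ equal $1$ if ${\rm dist}(u,v)\le0.4v$, equal $0$ if ${\rm dist}(u,v)\ge0.5v$, and be linear in between. Write $r_j=r_j'+r_j''$, where

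$$\hat r_j'=(\varphi A-A_j)\hat e_j/A_j,\qquad\hat r_j''=(1-\varphi)A\hat e_j/A_j .$$

We prove both bounds for each part.

*The part $r_j'$.* The function $\varphi A$ is supported on an arc of length $v$ and equals $A_j$ at $u_j$. It is bounded by $Cv^{-d}$ and has Lipschitz constant at most $Cv^{-1-d}$. By (2.2),

$$|\hat r_j'(u)|\le Cn^{-1/2}\min\{v^{-1},{\rm dist}(u,u_j)^{-1}\},$$

so $\|r_j'\|^2\le C/N$. Orthonormality of the $e_j$ then gives $\|\sum_Jb_{n,j}r_j'\otimes e_j\|\le C\beta$.

To bound the diagonal, expand $\varphi A=\sum_{k\in\mathbb Z}\tilde a_ke^{iku}$. By Parseval's identity, $\sum_kk^2|\tilde a_k|^2\le Cv^{-1-2d}$. For $1\le t\le n$,

$$\sum_{j\in J}b_{n,j}r_j'(t)\overline{e_j(t)}=-\sum_{k:\,t+k\notin[1,n]}\tilde a_k\gamma(k),\qquad\gamma(k):=\frac1n\sum_{j\in J}\frac{b_{n,j}}{A_j}e^{iku_j}.$$

The sequence $\gamma$ has period $n$, and

$$\sum_{k=1}^n|\gamma(k)|^2=\frac1n\sum_{j\in J}|b_{n,j}/A_j|^2\le Cv^{1+2d}\beta^2 .$$

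Each $k$ occurs for $\min(|k|,n)$ values of $t$. So the $\ell^1$ norm of the diagonal is at most

$$\sum_k\min(|k|,n)|\tilde a_k\gamma(k)|\le\Big(\sum_kk^2|\tilde a_k|^2\Big)^{1/2}\Big(\sum_{k\ne0}\min(1,n^2/k^2)|\gamma(k)|^2\Big)^{1/2}\le C\beta .$$

*The part $r_j''$.* If $|u|\le\pi$ and $\varphi(u)\ne1$, then $|e^{iu}-e^{iv}|\ge v/4$ and $|e^{iu}-e^{iv}|\ge c(|u|+v)$. Expand $(e^{iu}-e^{iu_j})^{-1}$ in powers of $e^{iu_j}-e^{iv}$. This gives $r_j''=\sum_{p\ge0}\lambda_{j,p}y_p$, where

$$\lambda_{j,p}:=\frac{e^{iu_j}}{v^{d}A_j}\Big(\frac{e^{iu_j}-e^{iv}}{v/10}\Big)^p,\qquad
\hat y_p(u):=\frac{v^d(1-\varphi(u))A(u)(1-e^{-inu})(v/10)^p}{\sqrt n\,(e^{iu}-e^{iv})^{p+1}} .$$

Here $|\lambda_{j,p}|\le C$. Since $|d|<1/2$,

$$\|y_p\|^2\le\frac{C4^{-p}}n\int_{\mathbb R}\frac{|u/v|^{-2d}}{(|u|+v)^2}\,du\le\frac{C4^{-p}}N .$$

Hence $\|r_j''\|^2\le C/N$, and

$$\Big[\sum_{j\in J}b_{n,j}r_j''\otimes e_j\Big]\le2\sum_{p\ge0}\|y_p\|\,\Big\|\sum_{j\in J}b_{n,j}\bar\lambda_{j,p}e_j\Big\|\le C\beta .\qquad∎$$

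## 3. Asymptotic normality of $T_n$

The main result describes the noises for which (1.1) is sufficient. It also shows that cosine weights are enough to decide the question.

**Theorem 3.1.** *Suppose (A) and (N) hold. The following are equivalent.*

*(a) The CLT holds for all weights satisfying (1.1).*

*(b) The CLT holds for $b_{n,j}=\cos(h_nu_j)$, for every sequence of integers $1\le h_n<n$.*

*(c) The noise satisfies (1.2).*

The weights in (b) have $\sum_jb_{n,j}=O(1)$, so $T_n$ may be replaced there by $S_{n,X}$.

We need some notation. By orthogonality of the cosines,

$$c_n(h)=c_n(n-h),\qquad\sum_{h=0}^{n-1}c_n^2(h)=2. \tag{3.1}$$

Expanding $I_\zeta$ gives

$$\frac{T_n}{B_n}=M_n+\frac{R_n}{B_n},\qquad M_n:=\frac1{\sqrt n}\sum_{t=1}^n\zeta_tY_t,\qquad Y_t:=\sum_{s=1}^{t-1}c_n(t-s)\zeta_s. \tag{3.2}$$

Put $\sigma_n^2:=EM_n^2$ and

$$D(m,h):=\sum_{t=1}^m(\eta_t\eta_{t+h}-E\eta_0\eta_h),\qquad\Delta_n:=\frac1n\sum_{h=1}^{n-1}c_n^2(h)D(n-h,h).$$

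Theorem 3.1 rests on the following criterion for a given noise and given weights.

**Theorem 3.2.** *Suppose (A), (N) and (1.1) hold. Then $ET_n=o(B_n)$ and $\operatorname{Var}(T_n)/B_n^2=\sigma_n^2+o(1)=O(1)$. If $\sigma_n^2+\Delta_n\to_DV$ along a subsequence, then $V\ge0$ and, along that subsequence,*

$$T_n/B_n\to_DV^{1/2}Z .$$

*The CLT holds along a subsequence if and only if $E|\Delta_n|\to0$ along it.*

**Proof of Theorem 3.1.** Let $\omega(m,h):=E|D(m,h)|$. By stationarity,

$$|\omega(m+m',h)-\omega(m,h)|\le\omega(m',h)\le2\mu_4m'. \tag{3.3}$$

Condition (1.2) says that $\max_{h\le n}\omega(n,h)=o(n)$.

Assume (c). By (3.3), $\omega(n-h,h)\le\omega(2n-h,h)+\omega(n,h)=o(n)$, uniformly in $1\le h<n$. With (3.1) this gives $E|\Delta_n|\to0$, and (a) follows from Theorem 3.2.

Next, uniformly in $1\le h,k<n$,

$$\sum_{j=1}^\nu\cos(hu_j)\cos(ku_j)=\frac n4\big(1\{k=h\}+1\{k=n-h\}\big)+O(1).$$

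So the weights $\cos(hu_j)$ satisfy (1.1), and (a) implies (b). For these weights $c_n^2(h)=1+1\{2h=n\}+O(1/n)$, and $c_n(k)=O(1/n)$ if $k\ne h,n-h$. Therefore

$$\Delta_n=n^{-1}\{D(n-h,h)+D(h,n-h)\}+O(1/n)\quad\text{in }L^1. \tag{3.4}$$

Now assume (b). Apply Theorem 3.2 with $h_n$ chosen to attain the maximum below. We obtain

$$\varepsilon_n:=\max_{1\le h<n}n^{-1}E|D(n-h,h)+D(h,n-h)|\to0 .$$

In particular,

$$\omega(m,m)\le m\varepsilon_{2m},\qquad\omega(m,h)\le\omega(h,m)+(m+h)\varepsilon_{m+h}.$$

Fix an integer $K$, and for $h\ge K$ let $m=[h/K]$. By (3.3), $\omega(h,m)\le K\omega(m,m)+2\mu_4K$. Hence $\omega(m,h)/m\to0$ as $h\to\infty$. Using (3.3) again, for $n\ge h$,

$$\frac{\omega(n,h)}n\le\frac{\omega(m,h)}m+\frac{2\mu_4m}n\le\frac{\omega(m,h)}m+\frac{2\mu_4}K. \tag{3.5}$$

For each fixed $h$, the ergodic theorem gives $\omega(n,h)/n\to0$. So the upper limit of the left side of (1.2) is at most $2\mu_4/K$. As $K$ is arbitrary, (c) follows. ∎

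**Proof of Theorem 3.2.** Let $\xi_t:=n^{-1/2}\zeta_tY_t$ and $W_n:=\sum_{t=1}^n\xi_t^2$, so that $EW_n=\sigma_n^2$. By Lemma 2.1 and (3.1), $\|Y_t\|_4\le C$. Thus $\sigma_n=O(1)$. The claims about the mean and variance follow from (3.2) and Theorem 2.1, which also allow us to replace $T_n/B_n$ by $M_n$.

The variables $\eta_t1\{\eta_t\le K\}Y_t^2$ are bounded in $L^2$, while $E\eta_t1\{\eta_t>K\}Y_t^2\le C\|\eta_01\{\eta_0>K\}\|_2$. So the family $\{\eta_tY_t^2:t\le n,\ n\ge1\}$ is uniformly integrable. It follows that $\{W_n\}$ is uniformly integrable and that $E\max_t\xi_t^2\to0$.

Let $\mathcal F_{-\infty}:=\bigcap_t\mathcal F_t$ and

$$g_t:=E[\eta_t|\mathcal F_{-\infty}],\qquad G_n:=\frac1n\sum_{1\le s<t\le n}c_n^2(t-s)g_sg_t .$$

Lemma 3.1 below shows that, in $L^1$,

$$W_n-\sigma_n^2=G_n-EG_n+o(1)=\Delta_n+o(1). \tag{3.6}$$

Hence $V_n:=\max(\sigma_n^2+G_n-EG_n,0)$ is $\mathcal F_{-\infty}$-measurable and $E|W_n-V_n|\to0$.

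We now use the product of McLeish [12]. For $\lambda\in\mathbb R$ and $\rho>0$, put

$$\Pi_n:=\prod_{t=1}^n\Big(1+i\lambda\xi_t1\Big\{\sum_{s<t}\xi_s^2\le\rho+1\Big\}\Big).$$

Then $|\Pi_n|^2\le e^{\lambda^2(\rho+1)}(1+\lambda^2\max_t\xi_t^2)$ and $E[\Pi_n|\mathcal F_{-\infty}]=1$. Since $e^{ix}=(1+ix)\exp(-x^2/2+O(|x|^3))$ as $x\to0$,

$$1\{V_n\le\rho\}\big(e^{i\lambda M_n}-\Pi_ne^{-\lambda^2V_n/2}\big)\to0$$

in probability. This sequence is bounded in $L^2$, so it also converges in $L^1$. Take expectations, use $P(V_n>\rho)\le C/\rho$, and let $\rho\to\infty$. This yields

$$Ee^{i\lambda M_n}-Ee^{-\lambda^2W_n/2}\to0 .$$

Together with (3.6), this proves the convergence to $V^{1/2}Z$.

By uniqueness of Laplace transforms, $V^{1/2}Z$ is normal if and only if $V$ is constant. Since $\{W_n\}$ is uniformly integrable, all its limit laws along a subsequence are degenerate if and only if $E|W_n-\sigma_n^2|\to0$ along it. By (3.6), this is the last claim. ∎

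It remains to show that the fluctuations of $W_n$ are determined by the remote past. The proof conditions on $\mathcal F_{t-K}$, as in the method of Gordin [7].

**Lemma 3.1.** *Under (N) and (1.1), relation (3.6) holds.*

**Proof.** Call a sequence $U_n$ *flat* if $E|U_n-EU_n|\to0$. Finite linear combinations of flat sequences with bounded non-random coefficients are flat. A sequence is also flat if, for every $\varepsilon>0$, it is eventually within $\varepsilon$ in $L^1$ of a flat one. Ergodic averages of integrable functions of the noise are flat. We must show that $W_n-G_n$ and $\Delta_n-G_n$ are flat.

Replace $\zeta_t$ by $\tilde\zeta_t:=\zeta_t1\{|\zeta_t|\le\rho\}-E[\zeta_t1\{|\zeta_t|\le\rho\}|\mathcal F_{t-1}]$, keeping the filtration. By Hölder's inequality, Lemma 2.1 and (3.1), this changes $W_n$, $G_n$ and $\Delta_n$ by at most $C\|\zeta_0-\tilde\zeta_0\|_4$ in $L^1$. That bound tends to zero as $\rho\to\infty$. We may therefore assume that $\zeta_0$ is bounded. The normalization $E\zeta_0^2=1$ will not be used.

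We need two estimates. First, let $\phi_t$ be the shifts of a bounded $\mathcal F_0$-measurable variable, and put $\phi_t^\infty:=E[\phi_t|\mathcal F_{-\infty}]$. If $Z_{n,t}$ is $\mathcal F_{t-K}$-measurable and $\|Z_{n,t}\|_2\le C$, then

$$\limsup_nE\Big|\frac1n\sum_{t=1}^n(\phi_t-\phi_t^\infty)Z_{n,t}\Big|\le C\big\|E[\phi_0|\mathcal F_{-K}]-\phi_0^\infty\big\|_2. \tag{3.7}$$

Indeed, the variables $(\phi_t-E[\phi_t|\mathcal F_{t-K}])Z_{n,t}$ are bounded in $L^2$, and are orthogonal when their indices differ by at least $K$. The remaining terms are bounded by the Cauchy–Schwarz inequality. By reverse martingale convergence, the right side of (3.7) tends to zero as $K\to\infty$.

Second, let $L_K$ be the $n\times n$ matrix with entries $c_n(t-s)1\{t-s\ge K\}$. For fixed $K\ge1$,

$$\|L_K\|^2\le2n,\qquad\|L_K\|_{\rm sp}=o(\sqrt n). \tag{3.8}$$

The first bound follows from (3.1). For the second, let $b_l^*\le\min(b_n,B_n/\sqrt l)$ be the decreasing rearrangement of the $|b_{n,j}|$. Summing geometric series gives

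$$\|L_1\|_{\rm sp}\le\sup_u\Big|\sum_{h=1}^{n-1}c_n(h)e^{ihu}\Big|\le\frac{C\sqrt n}{B_n}\sum_{l}\frac{b_l^*}l\le C\sqrt n\,\frac{b_n}{B_n}\log\frac{eB_n}{b_n}=o(\sqrt n).$$

Also $\|L_K-L_1\|_{\rm sp}\le2K$, which proves (3.8).

Put $Y_t^K:=\sum_{1\le s\le t-K}c_n(t-s)\zeta_s$. It is $\mathcal F_{t-K}$-measurable, and $\|Y_t^K\|_4\le C$ uniformly in $K$. For $t\ge K$, we have $Y_t-Y_t^K=\sum_{1\le h<K}c_n(h)\zeta_{t-h}$.

*Step 1: $n^{-1}\sum_t\phi_tY_t^K$ is flat for every $\phi$ as above and every fixed $K$.* For $K'>K$, write it as

$$\frac1n\sum_t\phi_t(Y_t^K-Y_t^{K'})+\frac1n\sum_t(\phi_t-\phi_t^\infty)Y_t^{K'}+\frac1n\sum_t\phi_t^\infty Y_t^{K'} .$$

Up to $O(1/n)$, the first term is a combination of the ergodic averages of $\phi_t\zeta_{t-h}$, $K\le h<K'$, so it is flat. The second is small in $L^1$ for large $K'$, by (3.7). The third equals $n^{-1}\sum_sz_s\zeta_s$, where $z=L_{K'}^{\top}\phi^\infty$ is $\mathcal F_{-\infty}$-measurable. Its second moment is at most $Cn^{-1}\|L_{K'}\|_{\rm sp}^2$, which tends to zero by (3.8).

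*Step 2: $n^{-1}\sum_t(\eta_t-g_t)Y_t^2$ is flat.* Expand

$$Y_t^2=(Y_t-Y_t^K)^2+2(Y_t-Y_t^K)Y_t^K+(Y_t^K)^2 .$$

The first term gives a flat sequence by the ergodic theorem. The second does so by Step 1 with $\phi_t=(\eta_t-g_t)\zeta_{t-h}$, $1\le h<K$. The contribution of the third is small in $L^1$ for large $K$, by (3.7).

*Step 3: $n^{-1}\sum_tg_tY_t^2-G_n\to0$ in $L^1$.* We have $\sum_tg_tY_t^2=\sum_{r,s}\Gamma(r,s)\zeta_r\zeta_s$, where $\Gamma:=L_1^\top{\rm diag}(g_1,\dots,g_n)L_1$ is $\mathcal F_{-\infty}$-measurable. By (3.8), $\|\Gamma\|\le C\|L_1\|_{\rm sp}\|L_1\|=o(n)$. Boundedness of $\zeta_t$ and the martingale property, used twice, give

$$E\Big(\sum_{r\ne s}\Gamma(r,s)\zeta_r\zeta_s\Big)^2\le CE\|\Gamma\|^2=o(n^2).$$

The entries $\Gamma(s,s)=\sum_{s<t\le n}c_n^2(t-s)g_t$ are bounded, so (3.7) applies for every $K$. It gives

$$\frac1n\sum_s\Gamma(s,s)\eta_s-G_n=\frac1n\sum_s(\eta_s-g_s)\Gamma(s,s)\to0\quad\text{in }L^1. \tag{3.9}$$

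Steps 2 and 3 show that $W_n-G_n$ is flat.

*Step 4.* Since $\eta_s\eta_t-g_sg_t=(\eta_t-g_t)\eta_s+(\eta_s-g_s)g_t$, the difference $\Delta_n-G_n$ is the sum of a constant, the expression in (3.9), and

$$\frac1n\sum_t(\eta_t-g_t)\sum_{1\le s<t}c_n^2(t-s)\eta_s .$$

The lags $t-s<K$ give a flat sequence by the ergodic theorem. The other lags contribute little in $L^1$ for large $K$, by (3.7). So $\Delta_n-G_n$ is flat. ∎

**Corollary 3.1.** *Suppose (A) and (N) hold. The CLT holds for all weights satisfying (1.1) in each of the following cases:*

*(i) $E[\zeta_0^2|\mathcal F_{-\infty}]=1$;*

*(ii) $\{\zeta_t^2\}$ is mixing in the sense of ergodic theory;*

*(iii) any four of the $\zeta_t$ are independent.*

**Proof.** In case (i), $G_n$ is non-random, so $E|\Delta_n|\to0$ by (3.6).

In case (ii) we verify (1.2). Truncation of $\eta_t$ in $L^2$ reduces this to bounded $\eta_t$. For fixed $m$, mixing gives

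$$\lim_{h\to\infty}m^{-2}ED(m,h)^2=m^{-2}\sum_{s,t=1}^m\{(E\eta_s\eta_t)^2-(E\eta_0)^4\},$$

and the right side tends to zero as $m\to\infty$. The first inequality in (3.5), which holds for every $m$, now controls all large $h$. The ergodic theorem covers the finitely many remaining $h$.

In case (iii), $\eta_t\eta_{t+h}$ and $\eta_s\eta_{s+h}$ are independent unless $s\in\{t,t\pm h\}$. Hence $ED(n,h)^2\le3n\mu_4^2$, and (1.2) holds. ∎

Case (i) includes every noise with constant conditional variance. It also includes every noise that is a causal function of an i.i.d. sequence, since $\mathcal F_{-\infty}$ is then trivial. No rate of decay of the dependence is needed.

## 4. A condition in the lag domain, and examples

We first construct the noise used in the counterexamples. It combines the skew product of the torus studied by Furstenberg [4] with the pairwise independence of random arithmetic progressions, a device familiar from [10].

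Let $\alpha$ be irrational, and let $x,y$ be independent and uniform on $[0,1)$. Put

$$\theta_t:=y+tx+t^2\alpha\pmod 1,\qquad\epsilon_t:=\chi(\theta_t),$$

where $\chi=1$ on $[0,1/2)$ and $\chi=-1$ on $[1/2,1)$. Let $q$ be the median of $|Z|$. Given $(x,y)$, let the variables $\zeta_t^\alpha$ be independent, with the law of $Z$ conditioned on $|Z|>q$ if $\epsilon_t=1$, and on $|Z|\le q$ if $\epsilon_t=-1$. Then

$$E[(\zeta_t^\alpha)^2|x,y]=1+\kappa\epsilon_t,\qquad\kappa:=E[Z^2\,|\,|Z|>q]-1\approx0.857 .$$

**Proposition 4.1.** *The sequence $\{\zeta_t^\alpha\}$ satisfies (N). Any three of its terms are i.i.d. $\mathcal N(0,1)$. All its mixed moments of order at most seven equal those of an i.i.d. $\mathcal N(0,1)$ sequence.*

**Proof.** The map $(x,y)\mapsto(x+2\alpha,y+x+\alpha)$ preserves Lebesgue measure on the torus and sends $\theta_t$ to $\theta_{t+1}$. The Fourier coefficients of an invariant $L^2$ function satisfy $|F_{k+l,l}|=|F_{k,l}|$ and $F_{k,0}=e^{4\pi ik\alpha}F_{k,0}$. So the function is constant, and the map is ergodic. The sequence $\{\zeta_t^\alpha\}$ is a factor of the product of this map with an i.i.d. shift, hence stationary and ergodic. Conditional independence and symmetry give the martingale property.

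For $s\ne t$, the pair $(\theta_s,\theta_t)$ is uniform on the torus, so $E\epsilon_s=E\epsilon_s\epsilon_t=0$. The substitution $y\mapsto y+1/2$ changes every sign, so $E\epsilon_r\epsilon_s\epsilon_t=0$. Thus any three signs are independent and fair, which gives the second claim.

A mixed moment vanishes if some variable occurs to an odd power. Otherwise, a moment of order at most seven involves at most three variables. ∎

In particular, for every $n$ and all weights, the first three moments of $S_{n,X}$ are the same under $\zeta^\alpha$ as under Gaussian white noise. The squares of $\zeta^\alpha$ are uncorrelated, so they have a spectral density. The two parts of the next theorem are therefore converse to each other.

**Theorem 4.1.** *Suppose (A) holds and the weights satisfy (1.1).*

*(i) If (1.3) holds, then the CLT holds for every noise such that $\{\zeta_t^2\}$ has a spectral density.*

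*(ii) If (1.3) fails, then the CLT fails for the noise $\zeta^\alpha$, for all $\alpha$ in a dense $G_\delta$ set of irrationals.*

**Proof.** By Theorem 3.2, we have to decide whether $E|\Delta_n|\to0$.

(i) Fix $K$. The lags $h<K$ contribute $o(1)$ to $E|\Delta_n|$ by the ergodic theorem. The lags $h>n-K$ contribute $O(K/n)$. The rest of $\Delta_n$ is the centered version of

$$\frac1{2n}\sum_{t,s=1}^nP(t,s)\eta_t\eta_s,\qquad P(t,s):=c_n^2(|t-s|)\,1\{K\le|t-s|\le n-K\}.$$

By (3.1), $P$ is a symmetric circulant matrix whose rows have a common sum $p\le2$. With $\tilde\eta_t:=\eta_t-1$, the last form equals

$$\frac p2+\frac pn\sum_t\tilde\eta_t+\frac1{2n}\sum_t\tilde\eta_t\sum_sP(t,s)\tilde\eta_s .$$

The second term tends to zero in $L^1$. Let $f_\eta$ be the spectral density of $\{\eta_t\}$. For every $\rho>0$,

$$E\Big(\sum_sP(t,s)\tilde\eta_s\Big)^2=\int_{-\pi}^\pi\Big|\sum_sP(t,s)e^{isu}\Big|^2f_\eta(u)\,du\le4\pi\rho\max_{K\le h\le n/2}c_n^2(h)+4\int_{f_\eta>\rho}f_\eta .$$

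Apply the Cauchy–Schwarz inequality to the third term, and let $n$, $K$ and $\rho$ tend to infinity in this order. This gives $E|\Delta_n|\to0$.

(ii) Let $\langle z\rangle$ be the distance from $z$ to the nearest integer. The autocorrelation function of $\chi$, extended periodically, is

$$\Lambda(z):=\int_0^1\chi(y)\chi(y+z)\,dy=1-4\langle z\rangle=\sum_{k\in\mathbb Z}\ell(k)e^{2\pi ikz}.$$

Here $\ell(k):=4/(\pi k)^2$ if $k$ is an odd integer, and $\ell(k):=0$ for all other real $k$. For $s<t$,

$$E[\eta_s\eta_t|x]=1+\kappa^2\Lambda\big((t-s)\{x+(s+t)\alpha\}\big).$$

Hence, for every integer $h\ge1$,

$$E\big[\Delta_ne^{-2\pi ihx}\big]=\frac{\kappa^2}n\sum_{1\le s<t\le n}c_n^2(t-s)\,\ell\Big(\frac h{t-s}\Big)e^{2\pi ih(s+t)\alpha}.$$

Suppose that $h\le n/2$ and $\langle h\alpha\rangle<1/(12n)$. Then every exponential on the right has real part at least $1/2$. All the coefficients are non-negative, so keeping only the terms with $t-s=h$ gives

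$$E|\Delta_n|\ge\kappa^2c_n^2(h)/\pi^2. \tag{4.1}$$

If (1.3) fails, there are $\delta>0$, $n_k\to\infty$ and $h_k\to\infty$ with $h_k\le n_k/2$ and $c_{n_k}^2(h_k)\ge\delta$. For each $K$, the set

$$\bigcup_{k\ge K}\{\alpha:\langle h_k\alpha\rangle<1/(12n_k)\}$$

is open. It is dense, because it contains all multiples of $1/h_k$ for $k\ge K$. By Baire's theorem, the irrationals that lie in all these sets form a dense $G_\delta$ set. For each such $\alpha$, (4.1) gives $\limsup_nE|\Delta_n|>0$. ∎

**Remark 4.1.** If at most $m_n$ weights are non-zero, then $|c_n(h)|\le2(m_n/n)^{1/2}$. So (1.3) holds when $m_n=o(n)$, as for local Whittle weights and compactly supported kernels with shrinking bandwidth. It fails for $b_{n,j}=\cos(h_nu_j)$ whenever $h_n\le n/2$ tends to infinity, however slowly.

**Remark 4.2.** All the results apply to the sums $\sum_jb_{n,j}I_X(u_j)$, on replacing $b_{n,j}$ by $b_{n,j}f(u_j)$. For the non-random centering used in [5], note that

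$$S_{n,X}-\sum_jb_{n,j}=T_n+\Big(\frac1n\sum_{t=1}^n(\eta_t-1)\Big)\sum_jb_{n,j}.$$

The last term is $o_p(B_n)$ if $\sum_t(\eta_t-1)=O_p(\sqrt n)$ and $\sum_jb_{n,j}=o(\sqrt nB_n)$. We have not studied its joint law with $T_n$ when it is not negligible.

**Example 4.1 (an explicit non-normal limit).** Let $b_{n,j}=(-1)^j$. Let $\alpha$ be an irrational with $\liminf_hh\langle h\alpha\rangle=0$, which is true of almost every $\alpha$. Take the noise $\zeta^\alpha$ and any $A$ satisfying (A). We claim that, along $n=2h$ with $h\langle h\alpha\rangle\to0$,

$$\frac1{\sqrt\nu}\sum_{j=1}^\nu(-1)^j\frac{I_X(u_j)}{f(u_j)}\to_D(1+\kappa^2U)^{1/2}Z,\qquad U\text{ uniform on }[-1,1]. \tag{4.2}$$

Here $b_{n,j}=\cos(hu_j)$, and $\sigma_n^2=n^{-1}\sum_k(n-k)c_n^2(k)\to1$ by Proposition 4.1. By (3.4), $\Delta_n=D(h,h)/h+o_p(1)$. Given $(x,y)$, the products $\eta_t\eta_{t+h}$, $1\le t\le h$, are independent with bounded variances. Also $n^{-1}\sum_{t\le n}\epsilon_t\to0$. Hence

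$$\Delta_n=\frac{\kappa^2}h\sum_{t=1}^h\chi(\theta_t)\chi(\theta_{t+h})+o_p(1).$$

For $t\le h$ we have $\langle\theta_{t+h}-\theta_t-hx\rangle\le3h\langle h\alpha\rangle\to0$. By Weyl's theorem, the empirical law of $\theta_1,\dots,\theta_h$ converges to Lebesgue measure, uniformly over arcs. It follows that $\Delta_n=\kappa^2\Lambda(hx)+o_p(1)$. The variable $\Lambda(hx)$ is uniform on $[-1,1]$, so Theorem 3.2 gives (4.2). The limit has variance $1$ and fourth moment $3+\kappa^4$. Thus "four" cannot be replaced by "three" in Corollary 3.1(iii).

**Example 4.2 (no normal subsequence).** Let

$$\alpha_1:=\sum_{k\ge1\text{ odd}}2^{-k!},\qquad\alpha_2:=\sum_{k\ge2\text{ even}}2^{-k!}.$$

Every non-trivial integer combination of these numbers is a Liouville number, so $1,\alpha_1,\alpha_2$ are rationally independent. Form two sign sequences as above, from $\alpha_1,\alpha_2$ and independent pairs $(x_1,y_1),(x_2,y_2)$. At each time $t$, let an independent fair coin choose which sequence supplies $\epsilon_t$. The proof of Proposition 4.1 applies to the resulting noise, now with Fourier series on the four-dimensional torus.

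Take $b_{n,j}=\cos(h_nu_j)$, where $h_n$ is the largest number $2^{k!}$ not exceeding $n/2$. If $r\in\{1,2\}$ has the parity of $k$, then

$$n\langle h_n\alpha_r\rangle\le4\cdot2^{(k+1)!+k!-(k+2)!}\to0 .$$

For $s<t$,

$$E[\eta_s\eta_t|x_1,x_2]=1+\frac{\kappa^2}4\sum_{l=1}^2\Lambda\big((t-s)\{x_l+(s+t)\alpha_l\}\big).$$

Testing $\Delta_n$ against $e^{-2\pi ih_nx_r}$, as in the proof of (4.1), gives $\liminf_nE|\Delta_n|\ge\kappa^2/(4\pi^2)$. By Theorem 3.2, no subsequence of $S_{n,X}/B_n$ has a normal limit, although any three innovations are i.i.d. $\mathcal N(0,1)$.

**Example 4.3 (weak mixing is not enough).** Define the words $w_0=0$ and $w_{k+1}=w_kw_k1w_k$, of lengths $h_k=(3^{k+1}-1)/2$. The limiting frequencies of their subwords define Chacon's stationary sequence $\{s_t\}$, which is weakly mixing; see [3] and [14, Section 4.5]. Use $\epsilon_t=(-1)^{s_t}$ in the construction of the noise, and rescale to unit variance. The resulting noise is weakly mixing, being a factor of the product of $\{s_t\}$ with an i.i.d. sequence.

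Let $h=h_k$ and $F(p):=h^{-1}\sum_{t=p+1}^{p+h}\epsilon_t\epsilon_{t+h}$. The symbols $1$ in $w_k$ are isolated, and their proportion tends to $1/3$. So, if a copy of $w_{k+1}$ starts at $p+1$, then

$$F(p)=1,\qquad F(p+h)=-1/3+o(1).$$

Since $|F(p+1)-F(p)|\le2/h$, we get $F(0)-F(h)\ge1-o(1)$ whenever such a copy starts in $[1,h/12]$. For $l>k$, the word $w_l$ contains $3^{l-k-1}$ disjoint copies of $w_{k+1}$, so this event has probability at least $1/36-o(1)$. As $F(0)$ and $F(h)$ have the same law, $E|F(0)-EF(0)|$ stays away from zero.

As in Example 4.1, $D(h,h)/h$ is a fixed positive multiple of $F(0)-EF(0)$, up to $o(1)$ in $L^1$. By (3.4) and Theorem 3.2, the CLT fails for $b_{n,j}=(-1)^j$ along $n=2h_k$. Thus mixing cannot be replaced by weak mixing in Corollary 3.1(ii).
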